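# Frequency Supports That Are Not Fourier Computable by Twiddle Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal of length $N=2^M$ whose $k$ nonzero frequencies are known. Pochimireddy, Siripuram and Osgood computed its DFT in $O(k\log k)$ operations for several kinds of structured support, and asked for supports on which this is impossible. We construct such supports for *twiddle circuits*, which add, multiply by roots of unity, and divide by differences of roots of unity. The algorithms of their paper can be run in this model at the same order of cost.

Even with arbitrary samples and free scaling of the outputs, an explicit set of $k$ powers of two needs $\Omega(k^{4/3}/\log k)$ gates. Without division it needs $\Omega(k^{3/2}/\log k)$. A disjoint union of $\mu$ complete residue systems modulo $k/\mu$ has a circuit of size $O(k\log k)$ when $\mu=O(\log k)$, and we show that this can fail once $\mu/\log^4k\to\infty$. The lower bounds concern exact computation, with $N$ at least doubly exponential in $k$. They do not apply to circuits with arbitrary complex multipliers.

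## I. Introduction

The radix-2 FFT computes the Discrete Fourier Transform (DFT) using only additions and multiplications by roots of unity, called twiddle factors. Suppose the spectrum is known to vanish outside a set $J$ of size $k$. One would then like a similar network that reads a few samples and has size $O(k\log k)$, whatever the signal length.

Pochimireddy, Siripuram and Osgood [1] call a family of supports *Fourier computable* if the complexity $O(k\log k)$ is attainable. They prove this for homogeneous sets, for random subsets of such sets, and for certain unions of them. The simplest homogeneous sets are the *elementary* ones, which are complete residue systems modulo a power of two. Their union theorem allows a bounded number of elementary sets of each size.

They also ask for a family that is provably not Fourier computable. They show that $J^\star=\{1,2,4,\dots,N/2\}$ defeats their own sampling framework, but that leaves other samples and other networks open. We study the following form of their question.

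> If the samples, the wiring and the twiddle factors can all be chosen freely, does every support of size $k$ have a network of size $O(k\log k)$?

We show that the answer is no, by a power of $k$, for a sparse subset of $J^\star$ when $N$ is very large. The answer is still no for some unions of polylogarithmically many elementary sets. For such networks, this determines up to the exponent of the logarithm how many elementary sets a union theorem can tolerate.

A network that separates the frequencies delivers each coefficient multiplied by some gain. We prove that a small network remains correct when its roots of unity move along a high-dimensional torus. At typical points of this torus, the gains are too large for a small network to produce.

## II. Problem setup

Let $N=2^M$ and $\omega=\exp(2\pi\mathrm i/N)$. For $J\subseteq\mathbb Z_N$, the space $\mathbb B^J$ consists of the signals
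$$f(t)=\frac1N\sum_{j\in J}\mathcal Ff(j)\,\omega^{jt}.$$

**Definition 1** *(Twiddle circuits).* A twiddle circuit has as inputs any samples $f(t_1),\dots,f(t_n)$. Each gate computes
$$y+y',\qquad \zeta y,\qquad\text{or}\qquad y/(1-\zeta)$$
from earlier values $y,y'$. Here $\zeta$ is a root of unity of any order, with $\zeta\ne1$ in a division gate.

The circuit *computes the DFT on $J$* if, for each $j\in J$, one of its values equals a fixed nonzero multiple of $\mathcal Ff(j)$ for all $f\in\mathbb B^J$. We write $C(J)$ for the least number of gates needed, and $C_0(J)$ for the least number without division gates.

We note three features of the model.

1. The whole circuit may depend on $J$, and finding it is free. Depth, fan-out and the number of samples are unrestricted.
2. Rescaling the outputs is free. A lower bound therefore cannot come from a normalization such as $1/N$.
3. Multiplying or dividing by a nonzero sine or cosine of a rational multiple of $\pi$ costs $O(1)$ gates. The same holds for a difference of two distinct roots of unity. In particular, the Björck–Pereyra Vandermonde solver [2] at such nodes is a twiddle circuit.

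**Definition 2** *(The hard supports).* Let $k$ and $\mu$ be powers of two with $2\le\mu\le k$. Put $B=k/\mu$ and $h=k/2$, and suppose $M\ge 9^k+\log k$. For $1\le b\le k$, let $d_b=3^{k+b}$ and
$$v_b=\begin{cases}\lfloor 2(b-1)/\mu\rfloor,& b\le h,\\ (b-1)\bmod B,& b>h.\end{cases}$$
Define
$$J_{k,\mu}=\{\,v_b+N/2^{d_b}:1\le b\le k\,\}.$$

Each $N/2^{d_b}$ is a multiple of $B$, and each residue modulo $B$ occurs $\mu$ times among the $v_b$. Thus $J_{k,\mu}$ is a disjoint union of $\mu$ elementary sets of size $B$. The set $J_{k,k}$ is contained in $J^\star$.

### A. Key results

**Theorem 1.** For $k,\mu,M$ as in Definition 2, the following hold with absolute constants.

1. $C(J_{k,\mu})+k\log k=\Omega\big(k\mu^{1/3}/\log k\big)$. In particular, $C(J_{k,k})=\Omega(k^{4/3}/\log k)$.
2. If $\mu\le k^{1/3}$, then $C(J_{k,\mu})+k\log k=\Omega\big(k\mu^{1/2}/\log k\big)$.
3. $C_0(J_{k,k})=\Omega(k^{3/2}/\log k)$.

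Taking the largest admissible $k$ for each $N$ gives a family in the sense of [1], with $k_N=\Theta(\log\log N)$.

### B. An example result

Combining Theorem 1 with Proposition 1 below gives the following.

**Corollary 1.** Consider disjoint unions of $\mu$ elementary sets of size $k/\mu$. If $\mu=O(\log k)$, all of them have twiddle circuits of size $O(k\log k)$. If $\mu/\log^4k\to\infty$, the unions $J_{k,\mu}$ of Definition 2 do not.

## III. Related work

The closest results are the converses in [1]. Under assumptions on the cost of the DFT and of Vandermonde systems, they bound the cost of the shift-and-sample algorithm. They also show that an isolating sampling pattern for $J^\star$ must be exponentially large. Theorem 1 makes no hardness assumption and covers every sampling pattern. The later paper [3] studies stability for random supports. It solves more general small linear systems, which we do not claim to cover.

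With arbitrary complex multipliers, the full DFT is now known to cost $o(N\log N)$ [4]. Subsequent work of OpenAI and of Alman gives matching bounds of order $N\sqrt{\log N}$; see the account in [5, Section 14.3]. That lower bound lies below the threshold for Fourier computability.

In the same unrestricted model, every support can be handled in $O(k\log^2k)$ operations by a fast transposed Vandermonde solver [6]. Some restriction on the multipliers is therefore necessary for a bound like Theorem 1. **We do not settle the question of [1] for unrestricted arithmetic.**

Our final estimate is a form of Morgenstern's determinant argument [7]. Averaging that argument over parameters is also a known idea [8]. Minors of a Fourier submatrix with $k$ columns are at most $k^{k/2}$, so they cannot give more than $k\log k$. We apply the argument to the output gains instead. We know of no earlier bound above $k\log k$ for this problem that allows free samples and free output scaling.

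Several other ingredients have precedents. Passing from roots of unity to cosets of tori follows Mann [9] and Laurent [10]. Counting the parameters of a circuit is classical [11], and Shoup and Smolensky [12] used generic nodes to prove depth-dependent bounds for interpolation. The potential function in Theorem 2 is in the spirit of Burkholder's method for martingales [13].

## IV. Notation and review of useful results

We write $\log$ for the binary logarithm, $x^+=\max(x,0)$, and $\ln^+x=(\ln x)^+$.

1. *(Lattices)* For a subgroup $\Lambda$ of an integer lattice, $\det\Lambda\ge1$ denotes its covolume in its real span. If $p$ is a coordinate projection, then
$$\det(\Lambda\cap\ker p)\det(p\Lambda)\le\det\Lambda,\qquad \det(\Lambda+\Lambda')\le\det\Lambda\,\det\Lambda'.\tag{1}$$

2. *(Binomials)* Let $\mathbb K\subset\mathbb C$ be a cyclotomic field and let $X=(X_1,\dots,X_r)$. A *binomial* means $1-\zeta X^e$, where $\zeta\in\mathbb K$ is a root of unity and $0\ne e\in\mathbb Z^r$.

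3. *(Cosets)* For a subspace $W\subseteq\mathbb Q^r$, a *$W$-coset* is a set
$$Z=\{x\in(\mathbb C^*)^r:x^e=x_0^e\text{ for all }e\in W\cap\mathbb Z^r\},\qquad x_0\in(\mathbb C^*)^r.$$
It is irreducible. Monomials whose exponents are distinct modulo $W$ are linearly independent on it. "Vanishes on $Z$" always means "vanishes identically on $Z$."

4. *(Averages)* Let $0\ne D\in\mathbb K(X)$. We regard $|D|$ as the random variable $|D^\sigma(x)|$, where $\sigma:\mathbb K\to\mathbb C$ is a uniform embedding and $x$ is uniform on the unit torus. Expectation is denoted by $\mathbb E$. All moments of $\ln|D|$ are finite.

5. *(Denominators)* For a prime $\mathfrak p$ of $\mathbb K$, the order of a Laurent polynomial is the least order of its coefficients. By Gauss's lemma, this extends to a valuation on $\mathbb K(X)$. Binomials have order zero. Put
$$\mathfrak d(D)=\prod_{\mathfrak p}\mathfrak p^{(-\operatorname{ord}_{\mathfrak p}D)^+},\qquad L(D)=\frac{\ln\operatorname{Norm}\mathfrak d(D)}{[\mathbb K:\mathbb Q]}.$$

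6. *(Minors)* Consider the matrix computed by a weighted acyclic network. Each minor is a signed sum of the weights of the vertex-disjoint path systems joining the chosen inputs to the chosen outputs [14].

## V. Preliminary observations

### A. What twiddle circuits can do

Suppose we know $y_t=\sum_{b=1}^{\mu}c_bx_b^t$ for $0\le t<\mu$, where the $x_b$ are distinct roots of unity. Forming $y_{t+1}-x_by_t$ removes the unknown $c_b$, shortens the sequence by one, and multiplies each remaining $c_a$ by $x_a-x_b$.

Remove half the unknowns in one copy of the sequence, remove the other half in a second copy, and recurse. This uses $O(\mu^2)$ gates and no division. It produces all the values
$$c_a\prod_{b\ne a}(x_a-x_b).\tag{2}$$

The algorithms of [1] consist of radix-2 butterflies followed by Vandermonde systems solved at quadratic cost. With the solver above, they become division-free twiddle circuits with the same order of complexity. The next statement is their shift-and-sample bound in our setting.

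**Proposition 1.** If $J$ is a disjoint union of $\mu$ elementary sets of size $B=k/\mu$, then $C(J)\le C_0(J)=O(k\log k+k\mu)$.

*Proof.* For each $0\le t<\mu$, apply a $B$-point FFT to the samples $f(t+uN/B)$, $0\le u<B$. For each residue $v$ modulo $B$, this gives $(B/N)\sum_{j\equiv v}\mathcal Ff(j)\omega^{jt}$. Now solve the $B$ Vandermonde systems of size $\mu$. ∎

### B. Why the gains matter

This paragraph is motivation only. If the nodes in (2) were independent and uniform on the circle, the logarithm of each gain would be a random walk of length $\mu-1$. A constant fraction of the $k$ gains would then exceed $\exp(c\sqrt\mu)$, and a determinant bound would force about $k\sqrt\mu$ gates.

A circuit could try to avoid this in three ways. It could use samples adapted to the binary digits of the frequencies. It could divide out some factors of the gain. It could also introduce new factors that flatten the gain. The next three sections deal with these possibilities. Longer proofs are in the Appendix.

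## VI. From roots of unity to monomials

Fix a circuit for $J_{k,\mu}$ with $s$ gates and $n$ samples, and assume $k$ is large. Put
$$S=s+k\log k,\qquad \delta=S/k.$$
We may assume $S\le k^2$, since otherwise Theorem 1 is immediate. After deleting unused samples, $k\le n\le 2s+k\le2S$.

Let $\theta_b=\exp(2\pi\mathrm i/2^{d_b})$ and $t=(t_1,\dots,t_n)\in\mathbb Z^n$. The circuit computes a $k\times n$ matrix $A$ such that $AF$ is diagonal and invertible, where
$$F_{ib}=(\omega^{t_i})^{v_b}\,\theta_b^{t_i}.$$

List the numbers $\theta_b^{t_i}$, the numbers $\omega^{t_i}$, and the roots of unity in the gates. Let $\mathbb K$ be a cyclotomic field containing them. A *lift* multiplies each entry of this list by a Laurent monomial in $X$.

Write $w_i$ for the lift of $\omega^{t_i}$. The lift of $\theta_b^{t_i}$ has the form $\chi_b(\mathbf e_i)$, where $\mathbf e_i$ is a unit vector and
$$\chi_b(\gamma)=\theta_b^{\gamma\cdot t}X^{\phi_b(\gamma)}\qquad(\gamma\in\mathbb Z^n)$$
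for a linear map $\phi_b:\mathbb Q^n\to\mathbb Q^r$. Put $\mathcal X_b=\sum_{a\le b}\phi_a(\mathbb Q^n)$, with $\mathcal X_0=0$.

**Lemma 1** *(Lifting).* There are a lift and subspaces $\mathbb Q^n\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_{k+1}=0$ with these properties.

1. The lifted matrices satisfy $AF=\operatorname{diag}(D_1,\dots,D_k)$, with $0\ne D_a\in\mathbb K(X)$.
2. $\phi_b(\gamma)\in\mathcal X_{b-1}$ if and only if $\gamma\in\Gamma_b$.
3. $\chi_b=1$ on $\Gamma_{b+1}\cap\mathbb Z^n$.

From now on $A$ and $F$ denote the lifted matrices, and we call the $D_a$ the *gains*. Frequency $b$ sees the sample directions outside $\Gamma_b$ as new variables. Its character $\chi_b$ does not see the directions in $\Gamma_{b+1}$ at all.

## VII. Sampling patterns of small circuits

For a subspace $U\subseteq\mathbb Q^n$, put samples $i,i'$ in the same *$U$-class* when $\mathbf e_i-\mathbf e_{i'}\in U$. For a set $I$ of samples, define
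$$p_I(a,b)=\sum_{i\in I}A_{ai}\,w_i^{v_b}\chi_b(\mathbf e_i).$$
This is the contribution of $I$ to $(AF)_{ab}$. Let $\beta=\min(B,\lceil\sqrt k\rceil)$.

Any sample direction used for the first $h$ frequencies is also seen by the last $h$, whose contributions must cancel. A small circuit has too few parameters to arrange this in many directions.

**Lemma 2** *(Few directions).* There are a subspace $U\supseteq\Gamma_{h+1}$ and a $U$-class $I_0$ such that
$$\Delta:=\dim(U/\Gamma_{h+1})=O(\beta\delta\log k)$$
and $p_{I_0}(a,b)=(AF)_{ab}$ for all $a,b\le h$.

When $\Delta$ is small, we can choose $X$ so that two columns of $F$ become proportional on $I_0$. A gain must then vanish, unless a division gate has a pole there.

**Definition 3** *(Independent zeros).* A nonzero $D\in\mathbb K(X)$ has *$m$ independent zeros* if it can be written as $P/Q$ so that the following hold.

- $P$ is a Laurent polynomial and $Q$ is a possibly empty product of binomials.
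- There are $W_j$-cosets $Z_j$, $1\le j\le m$, such that the sum $W_1+\dots+W_m$ is direct.
- $P$ vanishes on every $Z_j$, and $Q$ vanishes on none of them.

**Lemma 3** *(Collisions).*

1. Let $m=\lfloor k/(16(B+\Delta))\rfloor$. If $m\ge4$ and $s<mk/8$, then at least $k/8$ gains have $m$ independent zeros.
2. If $B=1$, $\Delta\le k/8$ and there are no division gates, then at least $k/8$ gains have $k/4$ independent zeros.

## VIII. The size of the gains

The next result shows that a function with many independent zeros cannot be flattened without acquiring large denominators. It places no bound on degrees or on the number of binomials in $Q$. The mean of $\ln|D|$ would not suffice here, since it is zero for $D=\prod_{j\le m}(1-X_j)$.

**Theorem 2.** If $D$ has $m\ge4$ independent zeros and $0<\kappa\le1/2$, then
$$\mathbb E\big(1+L(D)+\ln^+|D|\big)^{1+\kappa}\ge10^{-7}\kappa\sqrt m.$$

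The circuit gives an upper bound on the same quantity.

**Lemma 4** *(Determinant bound).* For $\kappa=1/\log k$,
$$\sum_{a=1}^k\mathbb E\big(1+L(D_a)+\ln^+|D_a|\big)^{1+\kappa}=O(S).$$

*Proof of Theorem 1.* If $k/8$ gains have $m\ge4$ independent zeros, Theorem 2 and Lemma 4 give
$$\delta=\Omega\big(\sqrt{m+1}/\log k\big).\tag{3}$$
Take $m$ from Lemma 3(1). If its hypotheses fail, then $m<4$ or $\delta\ge m/8$, and (3) holds anyway. Therefore
$$\delta^2=\Omega\left(\frac{k}{(B+\Delta)\log^2k}\right).$$

If $\Delta\le B$, we get $\delta=\Omega(\sqrt\mu/\log k)$. Otherwise Lemma 2 gives
$$\delta=\Omega\big((k/\beta)^{1/3}/\log k\big).$$
Since $k/\beta\ge\max(\mu,\sqrt k/2)$, parts 1 and 2 follow.

For part 3 we have $B=\beta=1$. If $\Delta>k/8$, Lemma 2 gives $\delta=\Omega(k/\log k)$. Otherwise Lemma 3(2) gives (3) with $m=k/4$. ∎

## IX. Conclusion and future work

No choice of samples, wiring and twiddle factors extends the $O(k\log k)$ networks of [1] to all supports and all lengths. For disjoint unions of elementary sets of equal size, the number of sets that can always be tolerated lies between the orders $\log k$ and $\log^4k$.

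It remains to close this gap, and the gap between $k^{4/3}/\log k$ and the general upper bound $O(k^2)$. It would also be useful to have examples with $\log N$ polynomial in $k$. The very large length is used only in Lemma 1.

## Appendix

### A. Proof of Lemma 1

Call the list of roots of unity $z=(z_1,\dots,z_{n'})$, so that $n'\le nk+n+s\le k^4$. Let
$$\mathcal R=\{e\in\mathbb Z^{n'}:z^e\text{ has odd order}\}.$$
Let $\iota_b$ embed $\mathbb Q^n$ in the coordinates belonging to $\theta_b^{t_1},\dots,\theta_b^{t_n}$. Put $E_b=\sum_{a\le b}\iota_a(\mathbb Q^n)$.

*The relations to be preserved.* Let $\Lambda_k$ be generated by the vectors $e\in\mathcal R$ with $\|e\|_1\le8k^2$. For $b=k,\dots,1$, let $\Gamma_b'\subseteq\mathbb Z^n$ be the projection of $\Lambda_b\cap E_b$ to block $b$, and let $\Gamma_b$ be its rational span. For $b\ge2$, set
$$\Lambda_{b-1}=\Lambda_b+\iota_{b-1}(\Gamma_b\cap\mathbb Z^n).$$

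Hadamard's inequality gives $\log\det\Lambda_k\le k^5$. By (1), $\det\Gamma_b'\le\det\Lambda_b$. Hence both $\det(\Gamma_b\cap\mathbb Z^n)$ and the index of $\Gamma_b'$ in $\Gamma_b\cap\mathbb Z^n$ are at most $\det\Lambda_b$. Applying (1) again gives $\det\Lambda_{b-1}\le(\det\Lambda_b)^2$. Thus, for all $b$,
$$\log\det\Lambda_b\le2^kk^5\le3^k.$$

We show by downward induction that $\Lambda_b\subseteq\mathcal R$. Assume this for some $b\ge2$, and let $\gamma\in\Gamma_b'$. Then $\theta_b^{\gamma\cdot t}$ times a power of $\theta_{b-1}$ has odd order, so this product equals $1$. Since $d_b-d_{b-1}=2d_{b-1}$, it follows that $2^{2d_{b-1}}$ divides $\gamma\cdot t$.

For $\gamma\in\Gamma_b\cap\mathbb Z^n$, the index bound now shows that $\gamma\cdot t$ has $2$-adic valuation at least $2d_{b-1}-3^k\ge d_{b-1}$. Therefore
$$\theta_{b-1}^{\gamma\cdot t}=1\qquad(\gamma\in\Gamma_b\cap\mathbb Z^n),\tag{4}$$
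which completes the induction.

*The lift.* Choose a surjection $\pi:\mathbb Z^{n'}\to\mathbb Z^r$ with kernel $\mathbb Q\Lambda_1\cap\mathbb Z^{n'}$. Replace $z_l$ by $z_lX^{\pi(\mathbf e_l)}$, so that $\phi_b=\pi\iota_b$.

Property 2 holds because $\mathbb Q\Lambda_1+E_{b-1}=\mathbb Q\Lambda_b+E_{b-1}$. Property 3 follows from (4) and the inclusion $\iota_b(\Gamma_{b+1}\cap\mathbb Z^n)\subseteq\Lambda_1$. These two properties imply $\Gamma_{b+1}\subseteq\Gamma_b$.

For property 1, multiply an off-diagonal entry of $AF$ by the denominators of all division gates. The result is an integer polynomial in the list $z$, of degree at most $s+B\le2k^2$, whose value is zero.

Group its monomials $z^e$ by their $2$-power components, up to sign. Roots of unity of $2$-power order, taken one from each pair $\pm\zeta$, are linearly independent over the field generated by roots of odd order. So each group sums to zero.

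Two exponents $e,e'$ in one group satisfy $2(e-e')\in\Lambda_k$, and hence $\pi(e)=\pi(e')$. Each group therefore still sums to zero after lifting. The denominators and diagonal entries remain nonzero, as we see by setting $X=(1,\dots,1)$. ∎

### B. Proof of Lemma 2

Set
$$q=\lceil\log_{4/3}(4n)\rceil,\qquad \ell=\lfloor h/q\rfloor=\Theta(k/\log k),\qquad \rho=\frac{\ell}{24\beta}.$$
Call a set $I$ of samples *small* if $|I|\le\rho$. Call it *$\tau$-active* if $p_I(a,b)\ne0$ for some $a\le h$ and $b\le\tau$.

*Step 1: each cancellation uses few directions.* Let $G\subseteq\mathbb Q^r$ be spanned by the exponents of the $w_i$ and of the lifted gate roots. Then $\dim G\le n+s\le3S$. Put
$$V_b=\phi_b^{-1}(G+\mathcal X_{b-1}).$$
By Lemma 1(2), $V_b/\Gamma_b\cong(G\cap\mathcal X_b)/(G\cap\mathcal X_{b-1})$. Consequently
$$\sum_b\dim(V_b/\Gamma_b)\le3S.\tag{5}$$

The coefficients $A_{ai}w_i^{v_b}$ lie in the field generated over $\mathbb K$ by monomials with exponents in $G$. Monomials from different cosets of $G$ are linearly independent over that field. Splitting the identity $(AF)_{ab}=0$ by these cosets gives
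$$p_I(a,b)=0\quad\text{if }a\le h<b\text{ and }I\text{ is a union of }V_b\text{-classes}.\tag{6}$$

*Step 2: a small active set is seen by many later frequencies.* Let $I$ be small and $\tau$-active, where $h\le\tau\le k-\ell$. Choose $a\le h$ and $b'\le\tau$ with $p_I(a,b')\ne0$. We claim that
$$p_I(a,b)\ne0\quad\text{for at least }\ell/(8\beta)\text{ indices }b\in(\tau,\tau+\ell].\tag{7}$$

The value $\chi_{b'}(\mathbf e_i)$ is constant on $\Gamma_{\tau+1}$-classes. So for the intersection $I'$ of $I$ with one such class, the exponential sum
$$g(v)=\sum_{i\in I'}A_{ai}w_i^v$$
satisfies $g(v_{b'})\ne0$. By the Vandermonde determinant, $g$ cannot vanish at $|I|$ consecutive integers.

Among any $2\beta$ consecutive indices $b>h$, one has $g(v_b)\ne0$. Indeed, if $\beta=B$, the value $v_{b'}$ occurs among them. Otherwise $\rho\le\beta<B$, and the $v_b$ include $\beta$ consecutive integers. Hence $g(v_b)\ne0$ for at least $\lfloor\ell/(2\beta)\rfloor\ge6\rho$ indices in the interval.

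Let $\mathbb K_b$ be the field generated over $\mathbb K$ by monomials with exponents in $\mathcal X_b$. Discard $b$ in either of the following cases.

- The subspaces $\Gamma_b$ and $\Gamma_{b+1}$ induce different partitions of $I$. The partitions refine as $b$ increases, so this happens at most $|I|$ times.
- The set $\{A_{ai},w_i:i\in I\}$ has smaller transcendence degree over $\mathbb K_b$ than over $\mathbb K_{b-1}$. This happens at most $2|I|$ times.

At least $3\rho=\ell/(8\beta)$ indices with $g(v_b)\ne0$ remain. Fix one of them.

The field $\mathbb K_b$ is generated over $\mathbb K_{b-1}$ by algebraically independent monomials. Since $b$ was not discarded, they remain algebraically independent after adjoining the $A_{ai}$ and $w_i$, $i\in I$.

Also, $\chi_b(\mathbf e_i)$ is constant on each part of the $\Gamma_b$-partition of $I$. By Lemma 1(2), different parts have different exponents modulo $\mathcal X_{b-1}$. If $p_I(a,b)$ were zero, the sum of $A_{ai}w_i^{v_b}$ over every part would therefore be zero. But $I'$ is a union of parts and $g(v_b)\ne0$. This proves (7).

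*Step 3: merging the classes.* Put $\tau_j=h+j\ell$ and $U_q=\Gamma_{h+1}$. For $j=q-1,\dots,0$, choose $8\beta$ independent uniform indices $b\in(\tau_j,\tau_{j+1}]$. Obtain $U_j$ by adding their spaces $V_b$ to $U_{j+1}$. Let $n_j$ be the number of small $\tau_j$-active $U_j$-classes.

Condition on $U_{j+1}$. Say that one of its classes $I$ is *hit* if $p_I(a,b)\ne0$ for some $a\le h$ and some chosen $b$. Give each small $\tau_{j+1}$-active class weight $1/2$. Add another $1/2$ if it is $\tau_j$-active and is not hit. By (7), the extra weight is awarded with probability at most $1/e$.

Every small $\tau_j$-active $U_j$-class contains weight at least $1$. To see this, choose a $\tau_j$-active $U_{j+1}$-class inside it. If that class is not hit, it has weight $1$. If it is hit, (6) shows that a second class inside the same $U_j$-class is hit too. Both then have weight $1/2$.

The conditional expectation of $n_j$ is thus at most $3n_{j+1}/4$. So the expectation of $n_0$ is at most $(3/4)^qn\le1/4$.

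By (5), the expected dimension of $U_0/\Gamma_{h+1}$ is at most $24\beta S/\ell$. Markov's inequality gives an outcome with $n_0=0$ and $\dim(U_0/\Gamma_{h+1})\le48\beta S/\ell$.

At most $n/\rho\le48\beta S/\ell$ of the $U_0$-classes are not small. Enlarge $U_0$ by the differences of their representatives, so that they lie in one class $I_0$. Call the resulting space $U$.

Every other $U$-class is a union of classes that are not $h$-active. It contributes zero to $(AF)_{ab}$ for $a,b\le h$. The class $I_0$ exists because $D_1\ne0$. Finally, $\Delta\le96\beta S/\ell=O(\beta\delta\log k)$. ∎

### C. Proof of Lemma 3

Let $Q$ be the product of the nonconstant denominators of the lifted division gates. A path uses each gate at most once, so $QA$ has Laurent polynomial entries. Put $P_a=QD_a$.

Call $b\le h$ *regular* if $U\cap\Gamma_b=U\cap\Gamma_{b+1}$. At most $\Delta$ indices $b\le h$ are not regular. For regular $b$, Lemma 1 gives
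$$\ker(\phi_b|_U)=U\cap\Gamma_b,\qquad \phi_b(U)\cap\mathcal X_{b-1}=0.$$
Hence the spaces $\phi_b(U)$, for regular $b$, form a direct sum.

Let $a<b$ be regular with $v_a=v_b$, and put
$$W_{ab}=(\phi_b-\phi_a)(U).$$
On $U$, the map $\phi_b-\phi_a$ has the same kernel as $\phi_b$. For fixed $a$, the spaces $W_{ab}$ therefore also form a direct sum.

Both $\chi_a$ and $\chi_b$ equal $1$ on $U\cap\Gamma_b\cap\mathbb Z^n$. Choose a basis of a complement of this group in $U\cap\mathbb Z^n$. On that basis, the conditions $\chi_a=\chi_b$ are monomial equations with linearly independent exponents, so they have a solution. Thus there is a $W_{ab}$-coset $Z_{ab}$ on which $\chi_a(\gamma)=\chi_b(\gamma)$ for all $\gamma\in U\cap\mathbb Z^n$.

Fix $i_0\in I_0$. Since $p_{I_0}(a,a)=D_a$ and $p_{I_0}(a,b)=0$,
$$P_a=\sum_{i\in I_0}QA_{ai}w_i^{v_a}\left(\chi_a(\mathbf e_i)-\frac{\chi_a(\mathbf e_{i_0})}{\chi_b(\mathbf e_{i_0})}\chi_b(\mathbf e_i)\right).$$
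Each bracket vanishes on $Z_{ab}$, and hence so does $P_a$.

For part 2, we have $Q=1$, all the $v_b$ are equal, and there are at least $3k/8$ regular indices. Each of the first $k/8$ has at least $k/4$ later regular partners. This proves part 2.

For part 1, divide the regular indices into *blocks* according to the pair $(v_b,U\cap\Gamma_b)$. Both entries are monotone for $b\le h$, so there are at most $B+\Delta$ blocks.

If $a<b$ lie in one block, then $\phi_a$ and $\phi_b$ have the same kernel on $U$. A nonzero vector of $W_{ab}$ thus has nonzero components in exactly the two summands $\phi_a(U)$ and $\phi_b(U)$. So such a vector determines the pair $(a,b)$.

A binomial $1-\zeta X^e$ can vanish on $Z_{ab}$ only if $e\in W_{ab}$. Since $Z_{ab}$ is irreducible, $Q$ vanishes on $Z_{ab}$ for at most $s$ pairs within blocks. Call these pairs *bad*.

Set aside the last $2m$ indices of each block, or the whole block if it is shorter. This removes at most $k/8$ indices. As $m\ge4$ implies $\Delta\le k/64$, at least $k/4$ regular indices remain. Each has at least $2m$ later partners in its block.

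At most $s/m<k/8$ of these indices have $m$ or more bad later partners. The gain of each of the others has $m$ independent zeros. ∎

### D. Proof of Theorem 2

*Step 1: one variable.* Let $f(y)=1+\alpha y^p+O(y^{p+1})$, with $p\ge1$ and $\alpha\ne0$, be rational with no poles in the open unit disc. Let $\xi=\ln|f(y)|$ for uniform $y$ on the circle, and put $\eta=\mathbb E_y\xi^+$. We claim that
$$\mathbb E_y\xi\ge0,\qquad \eta\ge\tfrac12\ln\big(1+|\alpha|^2/4\big).\tag{8}$$

Inside the disc, $\ln|f|$ is at most the Poisson integral of $\xi$. Indeed, subharmonicity gives this for the numerator of $f$, and equality holds for its denominator. Evaluating at zero proves the first inequality.

Let $H$ be the analytic function for which $-\ln|H|$ is the Poisson integral of $\xi^+$ and $H(0)=e^{-\eta}$. Both $H$ and $fH$ are bounded by $1$ and have constant term $e^{-\eta}$. By Parseval's identity, their $p$th coefficients have modulus at most $\sqrt{1-e^{-2\eta}}$. These coefficients differ by $\alpha e^{-\eta}$. So $|\alpha|^2\le4(e^{2\eta}-1)$, which proves (8).

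*Step 2: a potential.* Put $T=\sqrt m$ and $\lambda=10^{-6}\kappa/T$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x)=\begin{cases}(1+x/T)^{\kappa},&x\ge0,\\(1-x/T)^{-\kappa},&x\le0.\end{cases}$$
Then $\psi''(x)=\kappa\psi'(x)/(T+|x|)$. Thus $\psi$ is increasing and convex, and $\psi'$ changes by at most a factor $2$ over a unit interval. Also $\psi_0(x):=\psi(x)-x\ge0$.

With $\xi$ as in Step 1 and $u=\ln|\alpha|$, we prove that for every real $x$,
$$\mathbb E_y\psi(x+\xi)\ge(1-\lambda)\psi(x)+\lambda\psi(x+u)+\frac\lambda4-\frac{\psi_0(x)}m.\tag{9}$$

Write $g=\psi'(x)$, $R=T+|x|$, and $\Psi(z)=\psi(x+z)-\psi(x)-gz$. The function $\Psi$ is nonnegative and convex. By (8) and Jensen's inequality,
$$\mathbb E_y\psi(x+\xi)\ge\psi(x)+\Psi(\eta).\tag{10}$$
On $[x,x+R]$ we have $\psi''\ge\kappa g/(2R)$. Integrating twice, and using convexity beyond $R$, gives
$$\Psi(\eta)\ge\tfrac14\kappa g\eta\min(\eta/R,1).\tag{11}$$
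The same lower bound on $\psi''$ holds between $x/2$ and $x$. Taylor's formula at zero therefore gives
$$\psi_0(x)\ge\frac{x^2}{8}\cdot\frac{\kappa g}{2R}\ge\frac{\kappa gR}{64}\qquad\text{when }|x|\ge T.\tag{12}$$

Set
$$\Xi=\Psi(\eta)-\lambda\big(\psi(x+u)-\psi(x)\big)-\lambda g/2.$$
If $u\le-1$, then $\psi(x)-\psi(x+u)\ge g/2$, so $\Xi\ge0$.

If $u>-1$, then (8) gives $\eta\ge1/64$ and $u\le\eta+1$. Hence
$$\psi(x+u)-\psi(x)\le2g+2g\eta+2\Psi(\eta).$$
Together with (11), this yields
$$\Xi\ge\tfrac12\Psi(\eta)-162\lambda g\eta\ge\frac{\kappa g\eta}{8}\left(\min(\eta/R,1)-\frac1{128T}\right).$$
The last expression can be negative only if $\eta<R/(128T)$, which forces $|x|>T$. In that case it is at least $-\kappa gR/(128m)$. By (12), we conclude in all cases that
$$\Xi\ge-\psi_0(x)/(2m).\tag{13}$$

Finally, $g\ge1/2$ for $x\ge-T$. For $x<-T$, (12) gives $\psi_0(x)\ge\psi_0(-T)\ge\kappa T/64$. In both cases,
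$$\lambda g/2\ge\lambda/4-\psi_0(x)/(2m).$$
Combining this with (10) and (13) proves (9).

*Step 3: removing one zero.* Fix the cosets $Z_1,\dots,Z_m$, the ideal $\mathfrak d$ and the number $L$ belonging to the given function. Let $\mathcal C_j$ consist of all nonzero $P/Q$ such that

- the coefficients of $P$ lie in $\mathfrak d^{-1}$, and $Q$ is a product of binomials;
- $P$ vanishes on $Z_1,\dots,Z_j$, and $Q$ vanishes on none of them.

The given function belongs to $\mathcal C_m$.

Take any $D=P/Q\in\mathcal C_j$ with $j\ge1$, and put $W'=W_1+\dots+W_{j-1}$. Choose $\nu\in\mathbb Z^r$ orthogonal to $W'$, such that exponents $e$ of $P$ that differ modulo $W'$ have different weights $\nu\cdot e$. Write $P=\sum_lP_l$ by weight.

The substitution $X\mapsto Xy^\nu=(X_1y^{\nu_1},\dots,X_ry^{\nu_r})$ preserves $Z_1,\dots,Z_{j-1}$. So every $P_l$ vanishes on these cosets. On the other hand, the exponents of a nonzero $P_l$ lie in one coset of $W'$. They are distinct modulo $W_j$, so this $P_l$ does not vanish on $Z_j$.

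Expand $D(Xy^\nu)$ as a Laurent series at $y=0$. Let $Q_0$ be the product of the factors of $Q$ of weight zero. The reciprocals of the other factors expand as geometric series, whose coefficients are monomials times roots of unity.

Each coefficient of the expansion is thus $1/Q_0$ times a combination of the $P_l$, with Laurent polynomial multipliers over the integers of $\mathbb K$. Every nonzero coefficient therefore lies in $\mathcal C_{j-1}$.

The first nonzero coefficient $D'$ is a nonzero monomial times $P_l/Q_0$, for some $l$. If it were the only one, then $D=D'$, and $PQ_0$ would be a nonzero monomial times $P_lQ$. This is impossible on the irreducible set $Z_j$. So there is a second nonzero coefficient $D''$.

*Step 4: induction.* Define
$$\Phi(D)=\mathbb E\,\psi(L+\ln|D|),\qquad \Phi_j=\inf_{D\in\mathcal C_j}\Phi(D).$$

For $D=P/Q\in\mathcal C_0$, Jensen's formula gives $\mathbb E\ln|Q|=0$. Applied one variable at a time, it also gives $\mathbb E\ln|P|\ge\mathbb E\ln|c|$, where $c$ is the lexicographically first nonzero coefficient of $P$. Since $c\mathfrak d$ is a nonzero integral ideal, $\mathbb E\ln|c|\ge-L$. Consequently
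$$\Phi(D)\ge\mathbb E\,\psi_0(L+\ln|D|)\ge0.\tag{14}$$

Now take $D,D',D''$ from Step 3. For almost every $(\sigma,x)$, divide $D^\sigma(xy^\nu)$ by its first term in $y$. The quotient has poles only on the unit circle, so Step 1 applies with $\alpha=D''^\sigma(x)/D'^\sigma(x)$.

Apply (9) at the point $L+\ln|D'^\sigma(x)|$ and average over $(\sigma,x)$. The point $xy^\nu$ is again uniform on the torus. Using (14) for $D'$, we obtain
$$\Phi(D)\ge(1-\lambda-1/m)\Phi(D')+\lambda\Phi(D'')+\lambda/4.$$
Thus $\Phi_j\ge(1-1/m)\Phi_{j-1}+\lambda/4$. Since $\Phi_0\ge0$,
$$\Phi_m\ge\frac{\lambda m}{4}(1-e^{-1})\ge10^{-7}\kappa\sqrt m.$$
The theorem follows because $\psi(z)\le(1+z^+)^{1+\kappa}$. ∎

### E. Proof of Lemma 4

Let $c_g$ be the lifted multiplier of a multiplication or division gate $g$. For a set $\Sigma$ of outputs, the Cauchy–Binet formula gives
$$\prod_{a\in\Sigma}D_a=\sum_{|I|=|\Sigma|}\det A(\Sigma,I)\det F(I,\Sigma).\tag{15}$$

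Expand the minors of $A$ into vertex-disjoint path systems. A system ending at $\Sigma$ is determined by choosing one incoming edge at each addition gate. Hence (15) has at most $2^s$ terms in total. Each term is, up to sign, a minor of $F$ times the multipliers of distinct gates.

Fix a prime $\mathfrak p$, and take $\Sigma=\{a:\operatorname{ord}_{\mathfrak p}D_a<0\}$. The only multipliers that can have negative order are the constants $1/(1-\zeta)$. Applying (15) at each prime shows that $\prod_a\mathfrak d(D_a)$ divides the product of these numbers $1-\zeta$. All their conjugates have modulus at most $2$, so
$$\sum_aL(D_a)\le s\ln2.\tag{16}$$

Next fix $(\sigma,x)$ away from the poles of the gates, and take $\Sigma=\{a:|D_a|>1\}$. The entries of $F$ have modulus $1$, so its minors have modulus at most $k^{k/2}$. Therefore
$$\sum_a\ln^+|D_a|\le s\ln2+\frac k2\ln k+\sum_g\ln^+|c_g|.\tag{17}$$

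Each $\ln^+|c_g|$ has $L^2$ norm bounded by an absolute constant. For a multiplication gate it is zero. For division by a binomial, the bound holds because $\sigma(\zeta)x^e$ is uniform on the circle.

For a constant $1/(1-\zeta)$, the conjugate $\sigma(\zeta)$ is uniform among the primitive roots of some order $o\ge2$. The proportion within angle $2\pi y$ of $1$ is zero for $y<1/o$. For $1/o\le y\le1/2$, inclusion–exclusion bounds it by
$$2y+2\,\mathrm d(o)/\varphi(o)=2y+O(o^{-1/2})=O(\sqrt y),$$
where $\mathrm d$ counts divisors and $\varphi$ is Euler's function. This tail bound gives the required $L^2$ estimate.

By (16) and (17), the random variable
$$Y=\sum_a\big(1+L(D_a)+\ln^+|D_a|\big)$$
satisfies $\|Y\|_2=O(S)$. The sum in the lemma is at most $\mathbb EY^{1+\kappa}\le\|Y\|_2^{1+\kappa}$. This is $O(S)$, because $S^\kappa\le k^{2/\log k}=4$. ∎
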